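\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Rc}{\mathcal{R}_n^{\mathrm{cond}}}
\newcommand{\Conv}{\operatorname{Conv}}
\allowdisplaybreaks

\begin{document}

\title{Relations Among Three Conditional R\'enyi Entropies\\ of Orders at Least One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sakai and Iwata found the tight bounds on the expected $\ell_\alpha$-norm of an $n$-ary posterior distribution when the conditional Shannon entropy is given. This paper finds the tight bounds when two conditional entropies are given. Specifically, for $n\ge3$ and any three distinct orders in $[\frac12,\infty]$, we determine the joint range of Arimoto's conditional R\'enyi entropies. In suitable coordinates it is the convex hull of $2n-3$ explicit curves, which consist of distributions with at most two distinct positive masses. Each bound is attained by mixing three such distributions. For some triples of orders all $2n-3$ curves are needed, and two masses can fail to suffice for four orders or for small orders. As an application, we bound Gallager's $E_0(\rho)$, $-1<\rho\le1$, tightly under a uniform input, given the mutual information and either the cutoff rate or the error probability.
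\end{abstract}

\section{Introduction}

Fano's inequality and its reverse \cite{tebbe,feder} describe the possible pairs of conditional entropy and error probability. Sakai and Iwata \cite[Theorem~4]{si16} solved the corresponding problem for the conditional Shannon entropy and the expectation of the $\ell_\alpha$-norm, $\alpha\ge\frac12$. They later treated two conditional R\'enyi entropies of orders in $[\frac12,\infty]$ \cite{si17}. Sason and Verd\'u \cite{sason} treated a conditional R\'enyi entropy and the error probability, and binary inputs were studied in \cite{fabregas,alsan}. Each of these results compares two quantities. For three quantities, the closest result is due to Harremo\"es \cite{harremoes}. He showed that the range of three \emph{unconditional} R\'enyi entropies is bounded by two-parameter families of distributions with three distinct positive masses.

This study solves the conditional problem for three orders in $[\frac12,\infty]$. Theorem~\ref{th:region} shows that distributions with three distinct positive masses are never needed, and that $2n-3$ one-parameter families generate the whole range. Theorem~\ref{th:main} gives the tight bounds on one conditional entropy when the other two are fixed. These bounds are not in closed form, but they involve only two multipliers and $n-1$ optimizations in one variable. Taking one order equal to $1$ refines \cite[Theorem~4]{si16} by a second constraint (Corollary~\ref{cor:norm}). Section~\ref{sec:dmc} applies the bounds to discrete memoryless channels (DMCs), and Section~\ref{sec:sharp} shows in which respects Theorem~\ref{th:region} cannot be improved.

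\section{Preliminaries}

\subsection{Probability distributions and information measures}

Fix $n\ge3$. All functions of a distribution considered here are symmetric, so we let $\cP_n$ be the set of $n$-ary probability vectors with $p_1\ge\dots\ge p_n$. Let $\bu_m\in\cP_n$ be uniform on the first $m$ symbols, and let $[\bu_k,\bu_m]$ be the line segment from $\bu_k$ to $\bu_m$. Put
\begin{equation}
\cV_n\triangleq\bigcup_{m=2}^{n}[\bu_1,\bu_m],\qquad
\cS_n\triangleq\bigcup_{k=1}^{n-1}[\bu_k,\bu_n],\qquad
\cW_n\triangleq\bigcup_{k=1}^{n-1}[\bu_k,\bu_{k+1}].
\end{equation}
Their members have the forms $(a,b,\dots,b,0,\dots,0)$, $(a,\dots,a,b,\dots,b)$ and $(a,\dots,a,b,0,\dots,0)$, respectively, with $a\ge b\ge0$. The union $\cV_n\cup\cS_n$ consists of $2n-3$ segments.

Write $\|\bp\|_\alpha=(\sum_ip_i^\alpha)^{1/\alpha}$ and $\|\bp\|_\infty=\max_ip_i$. Let $X$ be $n$-ary and let $Y$ be arbitrary. Arimoto's conditional R\'enyi entropy \cite{arimoto} is
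\begin{equation}
H_\alpha(X\mid Y)\triangleq\frac{\alpha}{1-\alpha}\ln\mathbb{E}\bigl[\|P_{X|Y}(\cdot\mid Y)\|_\alpha\bigr],
\end{equation}
extended by continuity to $\alpha\in\{1,\infty\}$. We work with the $R$-norm information \cite{boekee}
\begin{equation}
F_\alpha(\bp)\triangleq\frac{\alpha}{\alpha-1}(1-\|\bp\|_\alpha),\qquad
F_1(\bp)\triangleq-\sum_ip_i\ln p_i,\qquad
F_\infty(\bp)\triangleq1-\|\bp\|_\infty,
\end{equation}
which is jointly continuous on $(0,\infty]\times\cP_n$. Set $F_\alpha(X\mid Y)\triangleq\mathbb{E}[F_\alpha(P_{X|Y}(\cdot\mid Y))]$. Then $F_1(X\mid Y)=H(X\mid Y)$, and $F_\infty(X\mid Y)$ is the minimum error probability. In general,
\begin{equation}\label{eq:omega}
F_\alpha(X\mid Y)=\omega_\alpha(H_\alpha(X\mid Y)),\qquad
\omega_\alpha(h)\triangleq\int_0^h e^{(1/\alpha-1)v}\,dv,
\end{equation}
and $\omega_\alpha$ is strictly increasing.

\subsection{Known bounds and tools}

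The next two theorems are the results that we extend. Our proofs do not depend on them.

\begin{theorem}[{Sakai and Iwata \cite[Theorem 4]{si16}}]\label{th:si}
Let $\alpha\in[\frac12,1)\cup(1,\infty)$ and fix $H(X\mid Y)$. The minimum of $\mathbb{E}[\|P_{X|Y}(\cdot\mid Y)\|_\alpha]$ is attained with posteriors $\bu_m$ and $\bu_{m+1}$ for some $m$. The maximum is attained with one posterior from $[\bu_1,\bu_n]$, possibly together with $\bu_n$.
\end{theorem}

\begin{theorem}[{Harremo\"es \cite[Section 4]{harremoes}}]
The boundary of the range of three R\'enyi entropies of distinct positive orders on $\cP_n$ is the image of the triangles $\Conv\{\bu_1,\bu_{m-1},\bu_m\}$, $3\le m\le n$, and $\Conv\{\bu_{m-1},\bu_m,\bu_n\}$, $2\le m\le n-1$.
\end{theorem}

We use the following standard facts.
\begin{itemize}
\item \emph{Descartes' rule} \cite[Part V]{polya}. The number of real zeros of a nonzero sum $\sum_ib_ie^{r_it}$, $r_0<r_1<\cdots$, counted with multiplicity, is at most the number of sign changes of $(b_i)$.
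\item \emph{Inertia additivity} \cite{haynsworth}. The inertia of a symmetric matrix is the sum of the inertias of a nonsingular principal block and of its Schur complement.
\item \emph{Pr\'ekopa's theorem} \cite{prekopa}. Marginals of log-concave functions are log-concave. So are their convolutions and their integrals over $(-\infty,x]$.
\item A nonnegative random variable $Z$ with a log-concave density satisfies $\operatorname{Var}Z\le(\mathbb{E}Z)^2$ \cite{karlin}.
\end{itemize}
The divided difference of $f$ at the nodes $y_1,\dots,y_k$ is written $[y_1,\dots,y_k]f$.

\section{Bounds among three conditional R\'enyi entropies}

For $0<\alpha_1<\alpha_2<\alpha_3\le\infty$, let $\bF=(F_{\alpha_1},F_{\alpha_2},F_{\alpha_3})$. Let $\Rc$ be the set of all vectors $\bF(X\mid Y)$ with $X$ $n$-ary. Since $\bF(X\mid Y)$ is an arbitrary average of points of the compact set $\bF(\cP_n)$, we have
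\begin{equation}\label{eq:hull}
\Rc=\Conv(\bF(\cP_n)),
\end{equation}
as in \cite{tebbe,feder,si16}. We therefore study the maximizers over $\cP_n$ of
\begin{equation}
\Psi_\lambda\triangleq\lambda_1F_{\alpha_1}+\lambda_2F_{\alpha_2}+\lambda_3F_{\alpha_3},\qquad\lambda\in\mathbb{R}^3\setminus\{0\}.
\end{equation}
A sign pattern such as $(+,-,+)$ always refers to strict signs.

Until Theorem~\ref{th:region}, assume that no $\alpha_i$ equals $1$ or $\infty$. Let $r_0<r_1<r_2<r_3$ be the numbers $1,\alpha_1,\alpha_2,\alpha_3$ in increasing order. On nonzero nonnegative vectors define
\begin{equation}
\Phi(\bx)\triangleq\|\bx\|_1\Bigl(\max_{\cP_n}\Psi_\lambda-\Psi_\lambda(\bx/\|\bx\|_1)\Bigr)=\sum_{i=0}^3c_i\|\bx\|_{r_i}\ge0 .
\end{equation}
Here the coefficient of $\|\bx\|_{\alpha_i}$ is $\lambda_i\alpha_i/(\alpha_i-1)$.

Now let $\bx$ be any positive multiple of a maximizer, so that $\Phi(\bx)=0$. Denote its distinct positive entries by $e^{t_1}>\dots>e^{t_l}$ and their multiplicities by $m_1,\dots,m_l$. Define
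\begin{align}
g(t)&\triangleq\sum_{i=0}^3b_ie^{r_it},&b_i&\triangleq c_i\|\bx\|_{r_i}^{1-r_i},\\
q(t)&\triangleq g'(t)-g(t)=\sum_{i=1}^3w_ie^{\alpha_it},&w_i&\triangleq\lambda_i\alpha_i\|\bx\|_{\alpha_i}^{1-\alpha_i}.
\end{align}
Note that $w_i$ has the sign of $\lambda_i$. The first lemma lists the optimality conditions. Counting distinct entries as in part (i) is a classical device for power sums \cite{ursell,harremoes}.

\begin{lemma}\label{lem:local}
The following statements hold.
\begin{itemize}
\item[(i)] $g(t_j)=0$ for all $j$. Hence $l\le3$, $q(t_j)=g'(t_j)$, and $q$ takes both signs on each interval $(t_{j+1},t_j)$.
\item[(ii)] If $m_j\ge2$, then $q(t_j)\ge0$.
\item[(iii)] If $\bx$ has a zero entry, then $g>0$ near $-\infty$.
\item[(iv)] The following quadratic form on $\mathbb{R}^l$ is positive semidefinite:
\[
A(\xi)\triangleq\sum_{i=1}^3w_i\min_{\zeta\in\mathbb{R}}\sum_{j=1}^lm_je^{\alpha_it_j}(\xi_j-\zeta)^2 .
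\]
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:local}]
Replace each $x_k$ by $x_k(1+\varepsilon\xi_k)$. At $\varepsilon=0$, the first and second derivatives of the $\ell_r$-norm are
\[
\|\bx\|_r^{1-r}\sum_kx_k^r\xi_k
\quad\text{and}\quad
(r-1)\|\bx\|_r^{1-r}\min_\zeta\sum_kx_k^r(\xi_k-\zeta)^2 .
\]
The first derivative of $\Phi$ vanishes, which gives $g(t_j)=0$. The rest of (i) follows from Descartes' rule and $(e^{-t}g)'=e^{-t}q$.

The second derivative of $\Phi$ is nonnegative. Taking $\xi$ constant on equal entries gives (iv). If $\xi$ is $1$ and $-1$ on two entries equal to $e^{t_j}$ and is zero elsewhere, the second derivative is $2q(t_j)$. This gives (ii).

Finally, raising a zero entry to $\varepsilon$ changes $\Phi$ by $\sum_i(b_i/r_i)\varepsilon^{r_i}(1+o(1))$. So the first nonzero $b_i$ is positive, which is (iii).
\end{IEEEproof}

The main step is to exclude $l=3$. It rests on the following property of exponential sums, proved in Appendix~\ref{app:J}.

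\begin{lemma}\label{lem:J}
Let $g(t)=\sum_{i=0}^3b_ie^{r_it}$, where $r_0<r_1<r_2<r_3$ and $b_3>0$, have three real zeros $t_1>t_2>t_3$. Put
\[
J(\sigma)\triangleq\sum_{j=1}^3\frac{e^{\sigma t_j}}{g'(t_j)} .
\]
Then $J(\sigma)>0$ for $\sigma>r_3$. Moreover, if $\sigma,\sigma'>r_3$ and $r_2\le\tau\le\min\{\sigma,\sigma'\}$, then
\begin{equation}\label{eq:J}
J(\tau)\,J(\sigma+\sigma'-\tau)\le J(\sigma)\,J(\sigma').
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:three}
If $\alpha_1+\alpha_2\ge1$, then $l\le2$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:three}]
Suppose that $l=3$. By Lemma~\ref{lem:local}(i) and Descartes' rule, $q$ has exactly two zeros, one in each interval $(t_{j+1},t_j)$, and the signs of $\lambda$ alternate. Multiply $g$, $q$, $w$ and $A$ by the sign of $\lambda_3$. Then $(w_i)$ and $(q(t_j))$ both have signs $(+,-,+)$. Also $b_3>0$, because $g$ increases at its largest zero. By Lemma~\ref{lem:local}, one of the following holds:
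\begin{itemize}
\item[(I)] $A$ is positive semidefinite and $m_2=1$;
\item[(II)] $A$ is negative semidefinite and $m_1=m_3=1$.
\end{itemize}

Consider the form $\sum_{i,j}w_im_je^{\alpha_it_j}(\xi_j-\zeta_i)^2$ in $(\xi,\zeta)\in\mathbb{R}^3\times\mathbb{R}^3$. Its $\xi$-block and its $\zeta$-block are diagonal with signs $(+,-,+)$. The Schur complement of the $\zeta$-block is $A$. The Schur complement of the $\xi$-block is $M=\sum_jm_jM_j$, where $M_j(\zeta)$ is the stationary value of $\sum_iw_ie^{\alpha_it_j}(\xi_j-\zeta_i)^2$ in $\xi_j$. Lagrange's identity gives
\begin{equation}
M(\zeta)=\sum_{i<k}E_{ik}(\zeta_i-\zeta_k)^2,\qquad
E_{ik}\triangleq w_iw_k\sum_{j=1}^3\frac{m_je^{(\alpha_i+\alpha_k)t_j}}{q(t_j)} .
\end{equation}
By inertia additivity, $M$ and $A$ have the same inertia.

Write $J_{ik}=J(\alpha_i+\alpha_k)$. The hypothesis gives $\alpha_1+\alpha_2\ge\max\{1,\alpha_2\}\ge r_2$ and $\alpha_1+\alpha_3>\max\{1,\alpha_3\}=r_3$. Hence Lemma~\ref{lem:J} yields
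\begin{equation}\label{eq:Jik}
J_{13}>0,\qquad J_{23}>0,\qquad J_{12}J_{33}\le J_{13}J_{23}.
\end{equation}

\emph{Case (I).} Since $m_2=1\le m_1,m_3$, we have $E_{23}\le w_2w_3J_{23}<0$. Evaluating $M$ at unit vectors gives
\begin{equation}\label{eq:caseI}
E_{12}\ge-E_{23}>0,\qquad E_{13}\ge-E_{23}>0 .
\end{equation}
Put
\[
a_j=\frac{m_jw_1w_3e^{(\alpha_1+\alpha_3)t_j}}{q(t_j)},\qquad
\kappa_j=\frac{|w_2|}{w_1}e^{(\alpha_2-\alpha_1)t_j},\qquad
\nu_j=\frac{|w_2|}{w_3}e^{(\alpha_2-\alpha_3)t_j}.
\]
Then $E_{13}=\sum_ja_j$, $-E_{23}=\sum_ja_j\kappa_j$ and $-E_{12}=\sum_ja_j\nu_j$. Moreover, $\kappa_2>1$ because $q(t_2)<0$.

The points $(\nu_j,\kappa_j)$ lie on the graph of a positive multiple of a negative power, which is convex and decreasing. Its tangent at $\nu_2$ gives $\theta>0$ with $\kappa_j\ge\kappa_2-\theta(\nu_j-\nu_2)$ for all $j$. Equality holds for $j=2$, and $a_1,a_3>0$. Therefore
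\[
-E_{23}\ge(\kappa_2+\theta\nu_2)E_{13}+\theta E_{12}>E_{13},
\]
which contradicts \eqref{eq:caseI}.

\emph{Case (II).} Since $q(t_2)<0$, the stationary value $M_2(\zeta)$ is a maximum over $\xi_2$. The choice $\xi_2=\zeta_2$ shows that $M_2\ge0$. Thus $M$ remains negative semidefinite when $m_2$ is replaced by $1$, and we may assume $E_{ik}=w_iw_kJ_{ik}$. Then $E_{12}\le-E_{13}<0$, so $J_{12}>0$. The definition of $q$ gives
\[
w_1J_{13}+w_2J_{23}+w_3J_{33}=\sum_je^{\alpha_3t_j}>0 .
\]
The restriction of $M$ to $\zeta_2=0$ has determinant
\[
E_{12}(E_{13}+E_{23})+E_{13}E_{23}
=w_1w_2w_3\bigl[J_{12}(w_1J_{13}+w_2J_{23})+w_3J_{13}J_{23}\bigr].
\]
The bracket exceeds $w_3(J_{13}J_{23}-J_{12}J_{33})$, which is nonnegative by \eqref{eq:Jik}. As $w_1w_2w_3<0$, the determinant is negative. So $M$ is indefinite, a contradiction.
\end{IEEEproof}

To treat $l=2$, we compare $\bx$ with the vector obtained by deleting its smallest positive entry. The calculus needed for this is carried out in Appendix~\ref{app:phi}.

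\begin{lemma}\label{lem:phi}
For an integer $k\ge1$ and $\delta>0$, let $f(r)=(1+e^{-\delta r}/k)^{1-1/r}$ and $\varphi=f'+\delta f$. Then $\varphi'<0$ on $[\frac12,\infty)$. If $k\ge2$, then also $\varphi''>0$ there.
\end{lemma}

\begin{lemma}\label{lem:two}
Let $l=2$, and consider the statements
\begin{itemize}
\item[(a)] if $\bx$ has a zero entry, then $\lambda$ has signs $(-,+,-)$;
\item[(b)] if $m_1\ge2$, then $\lambda$ has signs $(+,-,+)$.
\end{itemize}
If either statement fails, then $m_2=1$. If $\alpha_1\ge\frac12$, then both statements hold.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:two}]
The function $q$ changes sign in $(t_2,t_1)$ and has at most two zeros with multiplicity, so its zeros are simple. If it has two, its successive signs are those of $\lambda$.

Suppose that (a) fails. Then $\{q<0\}$ is an interval. It meets $(t_2,t_1)$. It also meets $(-\infty,t_2)$, because $e^{-t}g$ is positive near $-\infty$ and vanishes at $t_2$. Hence $q(t_2)<0$. Since $q$ is positive somewhere in $(t_2,t_1)$, it is positive on $[t_1,\infty)$, and so $g>0$ on $(t_1,\infty)$.

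Suppose that (b) fails. Then $\{q\ge0\}$ is an interval that contains $t_1$ and misses a point of $(t_2,t_1)$. Hence $q<0$ on $(-\infty,t_2]$, and so $g>0$ on $(-\infty,t_2)$.

In both cases $m_2=1$ by Lemma~\ref{lem:local}(ii), which proves the first claim. In both cases we also have
\begin{equation}\label{eq:common}
g'(t_1)\ge0,\qquad g>0\text{ near }-\infty,\qquad\text{and}\qquad(g>0\text{ near }+\infty\ \text{ or }\ m_1\ge2).
\end{equation}

Now let $\alpha_1\ge\frac12$. We derive a contradiction from \eqref{eq:common}. Scale $\bx$ so that $t_1=0$, and put $k=m_1$ and $\delta=-t_2$. On $(r_0,r_3)$ let
\[
K(r)=e^{\delta r}\sum_{i:\,r_i>r}b_ie^{-\delta r_i}.
\]
Since $\sum_ib_ie^{-\delta r_i}=g(t_2)=0$, every continuously differentiable $h$ satisfies
\begin{equation}\label{eq:abel}
\sum_{i=0}^3b_ih(r_i)=\int_{r_0}^{r_3}K(r)\bigl(h'(r)+\delta h(r)\bigr)\,dr .
\end{equation}
The choices $h=1$ and $h(r)=r$ give $\int K=0$ and $\delta\int rK=g'(0)\ge0$.

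The kernel $K$ has a constant sign on each $(r_{i-1},r_i)$. Its first nonzero sign is opposite to that of the first nonzero $b_i$, and its last nonzero sign is that of the last nonzero $b_i$. By \eqref{eq:common}, there are two possibilities. Let $f$ and $\varphi$ be as in Lemma~\ref{lem:phi}.
\begin{itemize}
\item $K$ changes sign once, from $-$ to $+$, say at $r_*$. Then $\int K\varphi=\int K\,(\varphi-\varphi(r_*))<0$.
\item $K$ has signs $(-,+,-)$ and $k\ge2$. Let $L$ be the affine function that agrees with $\varphi$ at $r_1$ and $r_2$. Strict convexity gives $\int K\,(\varphi-L)<0$, and $\int KL=L'\int rK\le0$. Again $\int K\varphi<0$.
\end{itemize}
Since $c_i=b_i(k+e^{-\delta r_i})^{1-1/r_i}$, it follows from \eqref{eq:abel} that
\[
\Phi(k\bu_k)=\sum_ic_ik^{1/r_i}=k\sum_ib_if(r_i)=k\int K\varphi<0 .
\]
This contradicts $\Phi\ge0$.
\end{IEEEproof}

We can now describe the feasible region. From here on, the orders $1$ and $\infty$ are allowed.

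\begin{theorem}\label{th:region}
Let $n\ge3$ and $\frac12\le\alpha_1<\alpha_2<\alpha_3\le\infty$. The maximum of $\Psi_\lambda$ over $\cP_n$ is attained in $\cS_n$ unless $\lambda$ has signs $(-,+,-)$, and it is attained in $\cV_n$ unless $\lambda$ has signs $(+,-,+)$. Consequently,
\begin{equation}\label{eq:region}
\Rc=\Conv\bigl(\bF(\cV_n\cup\cS_n)\bigr).
\end{equation}
If $0<\alpha_1<\frac12$ and $\alpha_1+\alpha_2\ge1$, the same statements hold after $\cW_n$ is adjoined to both $\cV_n$ and $\cS_n$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:region}]
The maximum of $\Psi_\lambda$ over a compact set is continuous in the orders. So we may assume that no order is $1$ or $\infty$. By Lemma~\ref{lem:three}, a maximizer has $l\le2$. If $l=1$, it is some $\bu_m$, which lies in both families. If $l=2$, it lies in $\cS_n$ when it has no zero entry, in $\cV_n$ when $m_1=1$, and in $\cW_n$ when $m_2=1$. The claims on the maximum thus follow from Lemma~\ref{lem:two}. No $\lambda$ has both sign patterns, so by \eqref{eq:hull} the two compact convex sets in \eqref{eq:region} have the same support function.
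\end{IEEEproof}

Next we define the extremal functions. Let $\alpha,\beta,\gamma$ be the three orders in any arrangement. We bound the quantity of order $\alpha$ with those of orders $\beta$ and $\gamma$ fixed. Put
\begin{equation}
(\cA_{\min},\cA_{\max})\triangleq
\begin{cases}
(\cS_n,\cV_n)&\text{if $\alpha$ lies between $\beta$ and $\gamma$},\\
(\cV_n,\cS_n)&\text{otherwise}.
\end{cases}
\end{equation}
A \emph{mixture from $\cA$} consists of $\bp_1,\bp_2,\bp_3\in\cA$ and weights $\theta_1,\theta_2,\theta_3\ge0$ with sum $1$. It \emph{matches} $(X,Y)$ if
\begin{equation}
\sum_i\theta_iF_\beta(\bp_i)=F_\beta(X\mid Y),\qquad
\sum_i\theta_iF_\gamma(\bp_i)=F_\gamma(X\mid Y).
\end{equation}
Let $L_{\min}^{\alpha|\beta,\gamma}(X\mid Y)$ be the minimum of $\sum_i\theta_iF_\alpha(\bp_i)$ over matching mixtures from $\cA_{\min}$. Let $L_{\max}^{\alpha|\beta,\gamma}(X\mid Y)$ be its maximum over matching mixtures from $\cA_{\max}$. For given $n$ and given orders, both depend only on $H_\beta(X\mid Y)$ and $H_\gamma(X\mid Y)$.

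\begin{theorem}\label{th:main}
Let $X$ be $n$-ary, $n\ge3$, and let $\alpha,\beta,\gamma\in[\frac12,\infty]$ be distinct. Then matching mixtures from $\cA_{\min}$ and from $\cA_{\max}$ exist, and
\begin{equation}\label{eq:main}
L_{\min}^{\alpha|\beta,\gamma}(X\mid Y)\le F_\alpha(X\mid Y)\le L_{\max}^{\alpha|\beta,\gamma}(X\mid Y).
\end{equation}
Moreover,
\begin{equation}\label{eq:dual}
L_{\max}^{\alpha|\beta,\gamma}(X\mid Y)=\inf_{a,b\in\mathbb{R}}\Bigl\{aF_\beta(X\mid Y)+bF_\gamma(X\mid Y)+\max_{\cA_{\max}}\,(F_\alpha-aF_\beta-bF_\gamma)\Bigr\},
\end{equation}
and $L_{\min}^{\alpha|\beta,\gamma}$ is given by the same formula with $\sup$ and $\min_{\cA_{\min}}$. If the smallest order lies in $(0,\frac12)$ and the two smallest orders sum to at least $1$, all of this holds after $\cW_n$ is adjoined to both families.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Let $C=\Conv(\bF(\cA_{\max}))$, and let $\boldsymbol{e}$ be the unit vector of the coordinate of order $\alpha$. The set $C^-=C-[0,\infty)\boldsymbol{e}$ is closed and convex. A linear functional $\lambda$ that is bounded above on $C^-$ satisfies $\lambda\cdot\boldsymbol{e}\ge0$. This excludes the signs $(+,-,+)$ if $\alpha$ is the middle order, and the signs $(-,+,-)$ otherwise. By Theorem~\ref{th:region}, $\lambda$ has the same maximum on $\Rc$ as on $C$. The separation theorem now gives $\Rc\subset C^-$.

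Hence the ray $\bF(X\mid Y)+[0,\infty)\boldsymbol{e}$ meets $C$. Its last point in $C$ lies in a supporting plane of $C$. By Carath\'eodory's theorem in that plane, this point is a convex combination of three points of $\bF(\cA_{\max})$. This produces a matching mixture and proves the upper bound.

It also shows that $L_{\max}^{\alpha|\beta,\gamma}$ is the upper boundary of $C$, viewed as a function of the other two coordinates. This function is concave and upper semicontinuous, so it is the infimum of its affine majorants. That is \eqref{eq:dual}. The lower bound follows in the same way with $-\boldsymbol{e}$ and $\cA_{\min}$.
\end{IEEEproof}

The following pairs of random variables show that \eqref{eq:main} is tight.

\begin{definition}\label{def:pair}
Identify the alphabet with $\mathbb{Z}_n$. The pair \emph{generated} by a mixture $(\theta_i,\bp_i)$ has $X$ uniform on $\mathbb{Z}_n$, $Y\in\{1,2,3\}\times\mathbb{Z}_n$, and
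\[
P_{Y|X}(i,z\mid x)=\theta_i\,\bp_i(x-z).
\]
Let $(X',Y')$ and $(X'',Y'')$ be generated by mixtures that attain $L_{\min}^{\alpha|\beta,\gamma}(X\mid Y)$ and $L_{\max}^{\alpha|\beta,\gamma}(X\mid Y)$, respectively.
\end{definition}

In a generated pair, the output $(i,z)$ has probability $\theta_i/n$, and its posterior is a cyclic shift of $\bp_i$. So $(X',Y')$ and $(X'',Y'')$ have the same conditional entropies of orders $\beta$ and $\gamma$ as $(X,Y)$, and they attain the two bounds in \eqref{eq:main}. By \eqref{eq:omega}, Theorem~\ref{th:main} can be restated as
\begin{equation}\label{eq:renyi}
H_\alpha(X'\mid Y')\le H_\alpha(X\mid Y)\le H_\alpha(X''\mid Y'').
\end{equation}
The case $\gamma=1$ gives the following refinement of Theorem~\ref{th:si}.

\begin{corollary}\label{cor:norm}
Let $\alpha\in[\frac12,1)\cup(1,\infty)$ and $\beta\in[\frac12,\infty]\setminus\{1,\alpha\}$. With $H(X\mid Y)$ and $H_\beta(X\mid Y)$ fixed, the possible values of $\mathbb{E}[\|P_{X|Y}(\cdot\mid Y)\|_\alpha]$ form exactly the closed interval with endpoints
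\[
1+\frac{1-\alpha}{\alpha}L_{\min}^{\alpha|\beta,1}(X\mid Y)
\quad\text{and}\quad
1+\frac{1-\alpha}{\alpha}L_{\max}^{\alpha|\beta,1}(X\mid Y).
\]
\end{corollary}

\begin{IEEEproof}[Proof of Corollary \ref{cor:norm}]
The expectation equals $1+\frac{1-\alpha}{\alpha}F_\alpha(X\mid Y)$. Both bounds in \eqref{eq:main} are attained, and $\Rc$ is convex.
\end{IEEEproof}

The interval given by Theorem~\ref{th:si} is the union of these intervals over all feasible values of $H_\beta(X\mid Y)$. When $\beta>1$, for instance when the error probability is fixed, the last sentence of Theorem~\ref{th:main} also covers every $\alpha\in(0,\frac12)$.

\subsection{Applications to discrete memoryless channels}\label{sec:dmc}

For a DMC $W$ with $n$ inputs and a uniform input distribution, Gallager's function \cite{gallager} is
\begin{equation}\label{eq:E0}
E_0(\rho,W)\triangleq-\ln\sum_y\Bigl(\frac1n\sum_xW(y\mid x)^{\frac1{1+\rho}}\Bigr)^{1+\rho}
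=\rho\bigl(\ln n-H_{\frac1{1+\rho}}(X\mid Y)\bigr).
\end{equation}
Call the channel of Definition~\ref{def:pair} an \emph{$\cA$-channel} if its mixture is from $\cA$.

\begin{theorem}\label{th:E0}
Let $W$ be a DMC with $n\ge3$ equiprobable inputs, and let $\rho,\rho_0\in(-1,1]\setminus\{0\}$ be distinct. There are a $\cV_n$-channel $W_{\cV}$ and an $\cS_n$-channel $W_{\cS}$, both with the same mutual information and the same $E_0(\rho_0,\cdot)$ as $W$, such that
\begin{align}
\rho<\rho_0\ &\Longrightarrow\ E_0(\rho,W_{\cV})\le E_0(\rho,W)\le E_0(\rho,W_{\cS}),\\
\rho>\rho_0\ &\Longrightarrow\ E_0(\rho,W_{\cS})\le E_0(\rho,W)\le E_0(\rho,W_{\cV}).\label{eq:E0b}
\end{align}
If the minimum error probability is matched in place of $E_0(\rho_0,\cdot)$, then for each $\rho\in(-1,1]\setminus\{0\}$ there are such channels satisfying the inequalities in \eqref{eq:E0b}.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{th:E0}]
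Apply \eqref{eq:renyi} with $\alpha=\frac1{1+\rho}$, $\beta=\frac1{1+\rho_0}$ and $\gamma=1$. The error probability corresponds to $\rho_0=-1$ and $\beta=\infty$. The order $\alpha$ is the middle one exactly when $\rho(\rho-\rho_0)<0$. Thus the $\cV_n$-channel maximizes $H_\alpha$ if $\rho(\rho-\rho_0)<0$ and minimizes it otherwise, and the $\cS_n$-channel does the opposite. Multiplying by $-\rho$ as in \eqref{eq:E0} gives the claim.
\end{IEEEproof}

The case $\rho_0=1$ fixes the cutoff rate. The extremal channels may depend on $\rho$.

\subsection{Special cases: limits of Theorem \ref{th:region}}\label{sec:sharp}

\begin{fact}\label{fact:sharp}
The following statements hold.
\begin{itemize}
\item[(i)] If $\frac12\le\alpha_1\le1$ and $\alpha_3=\infty$, none of the $2n-3$ segments can be omitted from \eqref{eq:region}.
\item[(ii)] For the four orders $\frac12,1,2,\infty$ and any $n\ge3$, posteriors with at most two distinct positive masses do not generate the joint range.
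\item[(iii)] The same failure occurs for $n=3$ and the three orders $\alpha,\frac1{10},\frac15$ with $0<\alpha<\frac1{10}$.
\end{itemize}
\end{fact}

\begin{IEEEproof}[Proof of Fact \ref{fact:sharp}]
We use three observations.

First, for continuous $\Psi$ and $\Psi'$ on $\cP_n$, the maximizers of $\Psi+\varepsilon\Psi'$ approach the set of maximizers of $\Psi$ as $\varepsilon\to0$.

Second, suppose that the smallest order in a linear combination of the $F_r$ is at most $1$ and has a positive coefficient. Then every maximizer has full support. Indeed, moving a small mass $y$ to an empty symbol raises that term by an amount of order $y^r$, or $y\ln(1/y)$ if $r=1$, which dominates the changes of the other terms.

Third, for $r<r'$ the function $G_k^{r,r'}=F_{r'}-k^{1/r'-1/r}F_r$ has $\bu_k$ as its only maximizer. To see this, recall that $H_{r'}(\bp)\le H_r(\bp)$, with equality only at the vectors $\bu_m$. By \eqref{eq:omega}, the function $\omega_{r'}(h)-k^{1/r'-1/r}\omega_r(h)$ has its only maximum at $h=\ln k$.

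(i) Let $1\le k\le n-1$. For small $\varepsilon>0$, all maximizers of $G_k^{\alpha_2,\infty}+\varepsilon F_{\alpha_1}$ are close to $\bu_k$ and have full support. No segment other than $[\bu_k,\bu_n]$ contains such a point. Next let $2\le m\le n-1$. All maximizers of $G_m^{\alpha_1,\alpha_2}-\varepsilon F_\infty$ are close to $\bu_m$. They also satisfy $p_1>p_2$, since transferring mass $y$ between two tied largest entries gains $\varepsilon y+O(y^2)$. No segment other than $[\bu_1,\bu_m]$ contains such a point.

(ii) As just shown, for small $\varepsilon>0$ all maximizers of $G_2^{1,2}-\varepsilon F_\infty$ satisfy $p_1>p_2>p_3$. After a sufficiently small positive multiple of $F_{1/2}$ is added, all maximizers satisfy $p_1>p_2>p_3>0$.

(iii) Let $\Psi(\bp)=511\|\bp\|_{1/5}-15\|\bp\|_{1/10}-496$. Then $\Psi(\bu_1)=0$. Its maximum is positive, as $\bp\propto(1,2^{-10},0)$ shows:
\[
511(5/4)^5-15(3/2)^{10}-496(1+2^{-10})>197 .
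\]
For $\bp\propto(1,1,y^{10})$ with $0\le y\le1$, put $z=(1+y/2)^5\ge1$. Then
\[
(2+y^{10})\Psi(\bp)\le16352z-15360z^2-992=-(z-1)(15360z-992)\le0 ,
\]
so no maximizer has $p_1=p_2$. At a maximizer with $p_1>p_2=p_3>0$, the function $q$ would change sign only once, from $-$ to $+$, inside $(t_2,t_1)$. This contradicts Lemma~\ref{lem:local}(ii). Hence all maximizers satisfy $p_1>p_2>p_3$. Adding a small positive multiple of $F_\alpha$ preserves this and forces $p_3>0$.
\end{IEEEproof}

\section{Conclusion}

For three distinct orders in $[\frac12,\infty]$, Theorem~\ref{th:region} describes the joint range of the conditional R\'enyi entropies by $2n-3$ curves, and Theorem~\ref{th:main} identifies the family that attains each bound. Corollary~\ref{cor:norm} and Theorem~\ref{th:E0} refine the bounds of \cite{si16} on the expected $\ell_\alpha$-norm and on the $E_0$ function by a second constraint. We have not found a closed form for the optimal mixtures, nor the exact set of triples with an order below $\frac12$ for which two distinct masses suffice.

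\appendices

\section{Proof of Lemma \ref{lem:J}}\label{app:J}

We need the following lemma, which is proved in Appendix~\ref{app:R}.

\begin{lemma}\label{lem:R}
For distinct $y_1,y_2,y_3>0$, the ratio
\[
R(a)\triangleq\frac{[y_1,y_1,y_2,y_2,y_3,y_3]\,y^{1-a}}{[y_1,y_2,y_3]\,y^{-a}}
\]
is nonincreasing in $a>0$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma \ref{lem:J}]
By Descartes' rule, $(b_0,\dots,b_3)$ has signs $(-,+,-,+)$, the zeros of $g$ are simple, and $(g'(t_j))$ has signs $(+,-,+)$. Translating $t$ multiplies $J(\sigma)$ by an exponential in $\sigma$, which affects neither claim. So assume $t_1=0$.

\emph{Step 1: positivity.} Let $S(t)=g(t)/\prod_j(t-t_j)$, so that
\begin{equation}\label{eq:Jdd}
J(\sigma)=[t_1,t_2,t_3]\,\frac{e^{\sigma t}}{S(t)} .
\end{equation}
We represent $S$ by the classical Gelfand--Tsetlin integral. For $r_0<\dots<r_k$ and distinct $s_0,\dots,s_k$, let
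\[
D(r;s_0,\dots,s_k)=\frac{\det(e^{r_is_j})}{\prod_{i<j}(s_j-s_i)} .
\]
Extract $e^{r_is_0}$ from row $i$, subtract consecutive rows, and write the differences as integrals. This gives
\[
D(r;s_0,\dots,s_k)=\int_{\prod_{i=1}^k[r_{i-1},r_i]}e^{s_0(\sum_ir_i-\sum_iv_i)}\,D(v;s_1,\dots,s_k)\,dv .
\]
Take $k=3$ and $s=(t,t_1,t_2,t_3)$. As a function of $t$, the determinant has the same exponents and zeros as $g$, so by Descartes' rule it is proportional to $g$. Iterating the recursion gives $S(t)=\int e^{tU}d\mu$. Here $\mu$ has a log-affine density on a convex polytope in $\mathbb{R}^6$, and $U=\sum_ir_i-\sum_iv_i$ is an affine function with values in $[r_0,r_3]$. The measure $\mu$ is positive because $b_3>0$.

Under the probability measure $e^{tU}d\mu/S(t)$, the variable $r_3-U\ge0$ has a log-concave density by Pr\'ekopa's theorem. Hence $\operatorname{Var}U\le(r_3-\mathbb{E}U)^2$, and for $\sigma>r_3$
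\[
\frac{d^2}{dt^2}\frac{e^{\sigma t}}{S(t)}=\frac{e^{\sigma t}}{S(t)}\bigl((\sigma-\mathbb{E}U)^2-\operatorname{Var}U\bigr)>0 .
\]
By \eqref{eq:Jdd}, $J(\sigma)>0$ for $\sigma>r_3$.

\emph{Step 2: the shape of $J$.} The function $\ln S$ is convex. Let $\sigma_*$ be the slope of its chord over $[t_3,t_1]$. Then $e^{\sigma_*t}/S(t)$ takes equal values at $t_1$ and $t_3$, and a value at least as large at $t_2$. So $J(\sigma_*)\le0$.

Write $J(\sigma)=d_1-d_2e^{\sigma t_2}+d_3e^{\sigma t_3}$ with $d_j>0$. Then $J$ is positive near $\pm\infty$, and
\[
J'(\sigma)=e^{\sigma t_2}\bigl(d_2|t_2|-d_3|t_3|e^{-\sigma(t_2-t_3)}\bigr).
\]
This derivative changes sign once, from $-$ to $+$, and is log-concave where it is positive. Therefore $\{J\le0\}$ is a nonempty interval $[z_1,z_2]$, and $z_2\le r_3$ by Step 1. On $(-\infty,z_1]$ the function $J$ is decreasing. On $(z_2,\infty)$ it equals $\int_{z_2}^\sigma J'$, so it is increasing and log-concave.

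\emph{Step 3: a three-point inequality.} Let $\Delta=r_3-r_2$. We claim that
\begin{equation}\label{eq:key}
J(r_2)\,J(r_3+\Delta)\le J(r_3)^2 .
\end{equation}
Put $y=e^{\Delta t}$, $y_j=e^{\Delta t_j}$, $Q(y)=\prod_j(y-y_j)$ and
\[
G(y)=e^{-r_2t}g(t)=b_3y+b_2+b_1y^{-a_1}+b_0y^{-a_0},\qquad a_i=\frac{r_2-r_i}{\Delta},
\]
so that $a_0>a_1>0$. Then $J(r_2+k\Delta)=\sum_jh_jy_j^k$, where $h_j=1/(\Delta y_jG'(y_j))$ and $h_1h_2h_3<0$. Hence
\begin{align*}
J(r_2)J(r_3+\Delta)-J(r_3)^2&=\sum_{i<j}h_ih_j(y_i-y_j)^2\\
&=\Delta\,h_1h_2h_3\prod_{i<j}(y_i-y_j)^2\sum_j\frac{y_jG'(y_j)}{Q'(y_j)^2}.
\end{align*}
Since $G(y_j)=0$, the last sum equals $[y_1,y_1,y_2,y_2,y_3,y_3](yG)$. Also $[y_1,y_2,y_3]G=0$, so
\[
c\triangleq b_1[y_1,y_2,y_3]y^{-a_1}=-b_0[y_1,y_2,y_3]y^{-a_0}>0 .
\]
A fifth divided difference annihilates $b_3y^2+b_2y$. So the sum equals $c\,(R(a_1)-R(a_0))$, which is nonnegative by Lemma~\ref{lem:R}. This proves \eqref{eq:key}.

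\emph{Step 4: proof of \eqref{eq:J}.} Note that $\sigma+\sigma'-\tau>r_3$. If $\tau\in[z_1,z_2]$, the left side of \eqref{eq:J} is nonpositive and the right side is positive. If $\tau>z_2$, then \eqref{eq:J} follows from log-concavity.

Let $\tau<z_1$. Then $0<J(\tau)\le J(r_2)$. Now $J(r_3)\ge0$ by Step 1, so \eqref{eq:key} forces $J(r_3)>0$. The function $L(x)=\ln(J(r_3+x)/J(r_3))$ on $[0,\infty)$ is increasing and concave with $L(0)=0$, hence subadditive. Since $\tau\ge r_2$,
\[
L(\sigma+\sigma'-\tau-r_3)\le L(\sigma-r_3)+L(\sigma'-r_3)+L(\Delta).
\]
Exponentiating and using \eqref{eq:key}, we obtain
\[
J(\tau)J(\sigma+\sigma'-\tau)\le J(\sigma)J(\sigma')\,\frac{J(r_2)J(r_3+\Delta)}{J(r_3)^2}\le J(\sigma)J(\sigma').
\]
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:phi}}\label{app:phi}

\begin{IEEEproof}[Proof of Lemma \ref{lem:phi}]
Put
\[
u=\delta r,\quad y=\frac{e^{-u}}{k},\quad v=\frac{y}{1+y},\quad\ell=\ln(1+y),\quad
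\eta=\ell+uv,\quad\chi=(1+y)\eta,\quad s=\frac{\eta}{r}.
\]
Let a dot denote $r\,d/dr$. Then
\begin{gather*}
\dot u=u,\qquad\dot y=-uy,\qquad\dot v=-uv(1-v),\qquad\dot\ell=-uv,\qquad\dot\eta=-u^2v(1-v),\\
\dot\chi=-uy(\ell+u),\qquad r\frac{d}{dr}\frac{\ell}{r}=-s,\qquad\chi\dot s=-s(\chi+u^2v).
\end{gather*}
Starting from $f=(1+y)e^{-\ell/r}$ and using $y-v=yv$, we get
\[
\varphi=e^{-\ell/r}(\delta+\chi/r^2),\qquad
\varphi'=-r^{-3}e^{-\ell/r}B,\qquad
\varphi''=r^{-4}e^{-\ell/r}T,
\]
where
\begin{align*}
B&=(2-s)\chi-u\ell(1-y)+u^2yv,\\
\dot B&=s\chi-u\ell\bigl(1+(1-s)y\bigr)-u^2\bigl((1-s)y-sv+\ell y\bigr)-u^3yv(2-v),\\
T&=(3-s)B-\dot B\\
&=(6-6s+s^2)\chi-(2-s)u\ell(1-2y)+u^2y(1-2s+3v+\ell)+u^3yv(2-v).
\end{align*}
Since $\eta$ decreases in $r$, we have $\eta\le\ln(1+1/k)$. For $r\ge\frac12$ we have $s\le2\eta<2$. Moreover, $\chi>uy\ge u\ell$, $y\le1/k$, and $uv\le1/(ek)$. Consequently,
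\[
B>uy(1+y+uv-s)\ge uy(1+y-2\ell-uv)\ge uy\,(2-2\ln2-1/e)>0 .
\]

Now let $k\ge2$. Then $s\le2\ln\frac32<1$, so
\[
(6-6s+s^2)-(2-s)=(1-s)(4-s)>0 .
\]
As $\chi>u\ell$, the first two terms of $T$ have a positive sum. The quantity $\ell-v$ increases with $y$, and $y\le\frac12$, so
\[
1-2s+3v+\ell\ge1-3(\ell-v)-4uv\ge2-3\ln\tfrac32-\tfrac2e>0.04 .
\]
The last term of $T$ is also positive. Hence $T>0$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:R}}\label{app:R}

\begin{IEEEproof}[Proof of Lemma \ref{lem:R}]
Since $R$ is continuous, it suffices to treat $(0,1)$ and $(1,\infty)$ separately.

\emph{The case $0<a<1$.} Use $y^{-a}=\frac{\sin\pi a}{\pi}\int_0^\infty\frac{s^{-a}}{y+s}\,ds$. Let $\Pi(s)=\prod_j(y_j+s)$. At the given nodes, the second divided difference of $1/(y+s)$ is $1/\Pi(s)$, and the fifth divided difference of $y/(y+s)$ is $s/\Pi(s)^2$. Substituting $s=e^u$ gives
\[
R(a)=\frac{\int e^{-au}P(u)^2\,du}{\int e^{-au}P(u)\,du},\qquad P(u)\triangleq\frac{e^u}{\Pi(e^u)} .
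\]
The function $\psi=\ln P$ is strictly concave and tends to $-\infty$ at both ends. For $0<h<\max P$, write $\{P>h\}=(u_-(h),u_+(h))$.

We show that the midpoint of this interval increases with $h$. Put $s_\pm=e^{u_\pm}$ and $x_j=(y_j+s_+)/(y_j+s_-)>1$. The equality $P(u_-)=P(u_+)$ says that $\Lambda\triangleq s_+/s_-=x_1x_2x_3$. Furthermore,
\[
\frac{s_-}{y_j+s_-}=\frac{x_j-1}{\Lambda-1},\qquad
\frac{s_+}{y_j+s_+}=\frac{\Lambda-\Lambda/x_j}{\Lambda-1}.
\]
Since $\psi'(u)=1-\sum_je^u/(y_j+e^u)$, summation over $j$ yields
\[
\psi'(u_-)+\psi'(u_+)=-\frac{(x_1-1)(x_2-1)(x_3-1)}{\Lambda-1}<0 .
\]
As $\psi'(u_-)>0>\psi'(u_+)$, we obtain
\[
\frac{d(u_-+u_+)}{d\ln h}=\frac1{\psi'(u_-)}+\frac1{\psi'(u_+)}>0 .
\]

Let $N(h)=\int_{u_-}^{u_+}e^{-au}du$, and let $m(h)$ be the mean of $u$ under the weight $e^{-au}$ on this interval. With $b=(u_+-u_-)/2$,
\[
m(h)=\frac{u_-+u_+}{2}-\frac{\int_0^bv\sinh(av)\,dv}{\int_0^b\cosh(av)\,dv}.
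\]
The last ratio is an average of the increasing function $v\tanh(av)$ over $[0,b]$, so it increases with $b$. Since $b$ decreases with $h$, the function $m$ is increasing.

By the layer-cake formula, $R(a)$ is the mean of $2h$ under the probability measure proportional to $N(h)\,dh$. Since $\partial N/\partial a=-mN$, we get $R'(a)=-\operatorname{Cov}(2h,m(h))\le0$.

\emph{The case $a>1$.} For $s>0$ let $\phi(s)=[y_1,y_2,y_3]e^{-sy}$. This is the convolution on $(0,\infty)$ of the three functions $e^{-y_js}$, so it is log-concave. In the same way, the fifth divided difference of $e^{-sy}$ at the doubled nodes is $-(\phi*\phi)(s)$. Apply $y^{-c}=\Gamma(c)^{-1}\int_0^\infty e^{-sy}s^{c-1}ds$ with $c=a$ and with $c=a-1$. This gives
\[
-R(a)=(a-1)\,\frac{\int_0^\infty\kappa(s)\phi(s)s^{a-1}\,ds}{\int_0^\infty\phi(s)s^{a-1}\,ds},\qquad
\kappa(s)\triangleq\int_0^1\frac{\phi(\theta s)\,\phi((1-\theta)s)}{\phi(s)}\,d\theta .
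\]
The logarithmic derivative in $s$ of the last integrand is
\[
\theta(\ln\phi)'(\theta s)+(1-\theta)(\ln\phi)'((1-\theta)s)-(\ln\phi)'(s),
\]
which is nonnegative because $(\ln\phi)'$ is nonincreasing. So $\kappa$ is positive and nondecreasing. The derivative in $a$ of the ratio of integrals is the covariance of $\kappa(s)$ and $\ln s$ under the weight $\phi(s)s^{a-1}$, and this is nonnegative. Hence $-R$ is increasing on $(1,\infty)$.
\end{IEEEproof}

\end{document}
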